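# Guaranteed inference in sparse topic models in subexponential time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Posterior inference for a single text is the basic computation in Latent Dirichlet Allocation. For a sparse prior and arbitrary topics, the known methods that provably approximate the posterior take time exponential in the number of topics the text uses, or in its length. We show that this cost is avoidable when the text comes from the model. We introduce *Recursive Budgeted Sampling (RBS)*, which samples from the posterior in total variation and estimates the marginal likelihood to small relative error. If the prior has total mass $A\ge1$, RBS runs in time $\exp(\tilde O(A^{3/4}))$, against $\exp(\tilde O(A))$ for exhaustive search. The bound holds for every topic matrix, every document length and arbitrarily small Dirichlet parameters, so it extends to Dirichlet process mixtures. The proof rests on a scale invariance of the prior and on a directed Efron–Stein inequality for high moments.

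## 1. Introduction

Latent Dirichlet allocation (LDA) describes a text as a mixture of $K$ topics (Blei et al., 2003). The same model describes admixed populations in genetics (Pritchard et al., 2000). Almost every use of it requires the posterior of the mixture for an individual document.

This posterior is usually approximated by variational Bayes (VB), its collapsed variant CVB0 (Asuncion et al., 2009), or collapsed Gibbs sampling (CGS; Griffiths and Steyvers, 2004). Than and Doan (2015) pointed out that these methods come with no bound on quality or speed, and asked for a method with both. They worked with the very sparse prior $\alpha=1/K$, and wanted to avoid assuming well-conditioned topics or very long texts. Their algorithm OPE seeks a stationary point of the maximum a posteriori (MAP) objective, which need not say much about the posterior.

For the posterior itself, the general fallback is exhaustive search. If the Dirichlet parameters sum to $A$, a text of $n$ words typically uses $O(A\log n)$ topics, and one can try every choice of them.

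Our first contribution is an algorithm that provably does better. Let $\varepsilon$ be the target error, let $N$ be a constant multiple of $nA/\varepsilon$, and put $L=A\log N$. Exhaustive search takes time $(KN)^{O(L)}$. For every topic matrix, RBS samples the posterior of a document drawn from the model, with expected total variation error $\varepsilon$, in time
$$(KN)^{O(L^{3/4}\log(L/\varepsilon))}.$$
For $\alpha=1/K$ and fixed $\varepsilon$, the exponent falls from $O(\log n)$ to $O(\log^{3/4}n\,\log\log n)$. For any symmetric $\alpha\ge 1/K$, the time is $\exp(\tilde O((K\alpha)^{3/4}))$. By contrast, for small $\alpha$, worst-case documents need time $2^{K^{1-o(1)}}$ under the exponential time hypothesis.

Our second contribution is the structural fact behind this bound. We split the prior into independent layers of geometrically decreasing size. We prove that, with high probability, a slightly longer text reveals little more about the next layer than the present text reveals about the present layer. In expectation this follows from scale invariance. For a single document it is delicate, because one topic can add enough sampling noise to hide many others, so the information need not be concentrated. We show that it is close to a *monotone* function of the topic weights, and that this is enough.

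ORGANIZATION: Section 2 reviews related work. Section 3 presents RBS, proves its guarantee (Theorem 9), compares it with other methods, and extends it to Dirichlet process mixtures. Section 4 concludes.

NOTATION: $|x|$ is the $\ell_1$ norm of a vector, and $x_+=\max(x,0)$. We write $\mathcal L$ for the law of a random variable, $\|\cdot\|_p$ for its $L^p$ norm, and TV for total variation distance. Constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ hides powers of $\log(KN)$. Real arithmetic and draws from standard univariate distributions have unit cost.

## 2. Related work

Sontag and Roy (2011) proved that MAP inference of the mixture is NP-hard for $\alpha<1$, and that posterior sampling is NP-hard for extremely small $\alpha$. They also noted that log-concavity gives polynomial-time sampling for $\alpha>1$. Maennel (2020) computes the marginal likelihood and posterior means exactly in time $O(3^n+K2^n)$. The estimator TLI of Arora et al. (2016) recovers a sparse mixture quickly, provided the topic matrix has a small condition number.

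Several recent results use randomness in the data. Chandrasekaran et al. (2025) solve sparse regression in polynomial time for an arbitrary design and a random support. Their setting resembles ours, but their guarantee concerns prediction error. Kumar et al. (2026) sample posteriors of Gaussian mixtures with random means, given enough observations to estimate the parameters. We allow the mixture to be unidentifiable and the posterior to be multimodal.

Our tools have the following sources.

- The decomposition of the gamma law is due to Lawrance (1982). Hosseini (2018) used such decompositions for Metropolis–Hastings proposals.
- Nesting unbiased importance samplers is standard (Chopin et al., 2013; Naesseth et al., 2015). So is the link between information and sample size (Chatterjee and Diaconis, 2018).
- Giving more effort to promising branches goes back to sequential decoding (Fano, 1963). Geometrically decaying amplitudes are known to help in decoding superposition codes with random Gaussian dictionaries (Joseph and Barron, 2014).
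- Directed $L^2$ Poincaré inequalities were proved on the solid cube by Ferreira Pinto Jr. (2024) and on the hypercube by Fei and Ferreira Pinto Jr. (2025). The $L^2$ part of our Lemma 2 adapts their energy-decay idea.

To our knowledge, the passage to high moments in Lemma 2 and the comparison of layers in Lemma 6 are new. We also know of no earlier method that approximates the posterior for arbitrary topics and arbitrarily sparse priors in time subexponential in $A$.

## 3. Posterior inference with RBS

The model consists of distributions $\beta_1,\dots,\beta_K$ on a countable vocabulary, and parameters $\alpha_1,\dots,\alpha_K>0$ with $A=\sum_k\alpha_k\ge1$. A document $d=(w_1,\dots,w_n)$ is generated as follows.

1. Draw $\theta\sim\mathrm{Dirichlet}(\alpha)$.
2. Independently for each position $a$, draw $z_a\sim\theta$ and then $w_a\sim\beta_{z_a}$.

Given $d$, we want to sample from $\Pr(\theta,z\mid d)$ and to estimate $\Pr(d)$. A document given as word counts is first put in uniformly random order.

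### 3.1 Sampling of topic mixtures

Fix $\varepsilon\in(0,1/2)$. Let $C_1$ be a large absolute constant, and let $C_0$ be a constant that is large in terms of $C_1$. Set
$$N=C_0nA/\varepsilon,\qquad L=A\log N,\qquad \lambda=\log(KN),\qquad \delta=(\varepsilon/L)^3,$$
$$m=\lceil L^{1/4}\rceil+1,\qquad \tau=\frac{8\log N}{m-1},\qquad c=e^{-\tau},$$
$$H=C_1\lambda\big(L/m+\log(1/\delta)\big),\qquad D=C_1\lambda\sqrt L\,\log(1/\delta),\qquad \Delta=8D.$$
Note that $\delta\ge N^{-6}$ and $H\le LD$.

**Layers.** A *gamma vector* $\Gamma$ has independent entries $\Gamma_k\sim\mathrm{Gamma}(\alpha_k,1)$. A *jump vector* $Z$ also has independent entries. Its $k$th entry is a sum of $\mathrm{Poisson}(\alpha_k\tau)$ independent terms $c^UE$, where $U$ is uniform on $[0,1]$ and $E$ is an independent standard exponential. This entry has Laplace transform
$$\exp\Big(-\alpha_k\int_0^\tau\frac{xe^{-s}}{1+xe^{-s}}\,ds\Big)=\Big(\frac{1+cx}{1+x}\Big)^{\alpha_k}.$$
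Hence $Z+c\Gamma$ is a gamma vector when $Z$ and $\Gamma$ are independent.

Take independent jump vectors $Z_1,\dots,Z_{m-1}$ and an independent gamma vector $Z_m$. We call these the *layers*. Put
$$X_i=\sum_{l=1}^i c^{l-1}Z_l,\qquad G=X_m.$$
For $0\le i<m$, the remainder $G-X_i$ is $c^i$ times a gamma vector independent of $Z_1,\dots,Z_i$. In particular $G$ is a gamma vector. We may therefore take $\theta=G/|G|$, which is independent of $|G|$.

**Horizons.** Give the words arrival times $T_1<\dots<T_n$ from a Poisson process of rate $|G|$. These times are independent of $d$, so the algorithm can simulate them. Let $t_0=0$ and $t_j=N^{-7}c^{1-j}$ for $1\le j\le m$, so that $t_m=N$.

Let $Y_j$ consist of the words and arrival times up to time $\bar t_j=\min(t_j,T_n)$. Its likelihood at $G=g$ is
$$\Lambda_j(g)=e^{-\bar t_j|g|}\prod_{a:\,T_a\le\bar t_j}\ \sum_k g_k\beta_{kw_a}.$$

Let $R=2e^{5\Delta}$, and let $B_0$ be the least power of two that is at least $e^{H+3\Delta}$.

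> **Algorithm 1. RBS: Recursive budgeted sampling**
>
> **Input:** document $d$, model $\{\beta,\alpha\}$, error $\varepsilon$.
>
> **Output:** a sample $(\hat\theta,\hat z)$ and an estimate $\hat P$ of $\Pr(d)$.
>
> 1. Draw a rate from $\mathrm{Gamma}(A,1)$, and then the times $T_1,\dots,T_n$. If $T_n>N$, rescale the times so that $T_n=N$.
> 2. Compute $(v,g)=\mathrm{Score}(0,m,0,B_0)$.
> 3. Put $\hat\theta=g/|g|$. Draw each $\hat z_a$ with $\Pr(\hat z_a=k)\propto\hat\theta_k\beta_{kw_a}$.
> 4. Put $\hat P=v\,(1+T_n)^{A+n}/\big(A(A+1)\cdots(A+n-1)\big)$.
>
> **Score**$(i,j,x,B)$, for depth $i$, horizon $j$, partial sum $x$ and budget $B$:
>
> 1. If $i=m$, return $(\Lambda_j(x),x)$.
> 2. Draw independent copies $\zeta^1,\dots,\zeta^B$ of layer $i+1$ from the prior. Put $x^r=x+c^i\zeta^r$ and $v^r_0=1$.
> 3. For $l=1,\dots,j$, let $\bar v_{l-1}$ be the average of the $v_{l-1}^r$. For each $r$:
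>    - let $b_l^r$ be the least power of two that is at least $\max(1,\,Rv^r_{l-1}/\bar v_{l-1})$;
>    - compute $(v^r_l,g^r_l)=\mathrm{Score}(i+1,l,x^r,b^r_l)$ with fresh randomness.
> 4. Pick $r$ with probability proportional to $v^r_j$, and return $(\bar v_j,g^r_j)$.

All weights are almost surely positive, since the last layer has positive entries.

The idea is as follows. Let $h_i(j)$ be the information that $Y_j$ carries about layer $i$ when the earlier layers are known. At horizon $j$, about a fraction $e^{-h_i(j)}$ of the candidates for layer $i$ remain competitive. Scoring one of them at the next horizon takes about $e^{h_{i+1}(j+1)}$ candidates for layer $i+1$. So if
$$h_{i+1}(j+1)\le h_i(j)+\Delta,$$
the search tree widens by only $e^{O(\Delta)}$ per level. We pay the full information cost, at most $H$, for the first layer alone.

### 3.2 Analysis of the layers

This section proves the displayed inequality (Lemma 7). We begin with three general facts.

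For an observation $O$ of a random variable $Z$, let $\iota(Z;O)$ be the logarithm of the posterior density with respect to the prior, evaluated at the true $Z$. Define $\iota(Z;O\mid C)$ in the same way, conditionally on $C$. Call $O'$ a *degradation* of $O$ if $O'$ and $Z$ are independent given $O$.

**Lemma 1.** *Let $u\ge0$. The following also hold conditionally.*

1. *If $O'$ is a degradation of $O$, then $\Pr(\iota(Z;O')>\iota(Z;O)+u)\le e^{-u}$. In particular, $\Pr(\iota(Z;O)<-u)\le e^{-u}$.*
2. *If $O$ is discrete and $\mathcal O$ is a set of $Q$ values, then $\Pr(O\in\mathcal O,\ \iota(Z;O)>\log Q+u)\le e^{-u}$.*
3. *If $P,P'$ are discrete distributions and $Y\sim P$, then $\Pr(|\log(P(Y)/P'(Y))|>1)\le3\,\mathrm{TV}(P,P')$.*

**Proof.** Let $\rho,\rho'$ be the posterior densities given $O$ and $O'$. Given both observations, $Z$ has density $\rho$. Thus $\mathbb E[\rho'(Z)/\rho(Z)]\le1$, and Markov's inequality proves part 1.

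Part 2 follows from $\iota(Z;O)\le-\log\Pr(O)$.

For part 3, we have $P\le\frac e{e-1}(P-P')$ where $P>eP'$, and $P\le\frac1{e-1}(P'-P)$ where $P'>eP$. Sum over these two sets. ∎

Let $\Sigma$ be a finite set whose elements have real *heights*. Give $\Sigma^K$ a product probability measure with full support. Write $\sigma^{k\to s}$ for $\sigma$ with coordinate $k$ set to $s$. A function $f$ is *$k$-monotone* if $f(\sigma^{k\to s})\le f(\sigma^{k\to s'})$ whenever $s$ is at least as high as $s'$. It is *monotone* if this holds for all $k$. A monotone function is thus a non-increasing function of the heights alone.

**Lemma 2 (Directed Efron–Stein inequality).** *Let $f:\Sigma^K\to\mathbb R$, let $f_k$ be $k$-monotone for each $k$, and put $S=(\sum_k(f-f_k)^2)^{1/2}$. For every odd $q\ge1$, there is a monotone $F$ with*
$$\|f-F\|_{2q}\le eq\,\|S\|_{2q}.$$

**Proof.** Let $\mathcal M_k$ and $\mathcal M$ be the closed convex cones of $k$-monotone and monotone functions. Let $\Pi_k$ be the $L^2$ projection onto $\mathcal M_k$, and put $d_k(g)=\|g-\Pi_kg\|_2$. We first show that every $g$ satisfies
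$$\mathrm{dist}(g,\mathcal M)^2\le\sum_k d_k(g)^2.\tag{1}$$

Since the measure is a product, $\Pi_k$ applies the same projection $\Pi$ to every line in direction $k$. This projection preserves pointwise order. Indeed, if $u\le v$, $a=\Pi u$ and $b=\Pi v$, then pointwise
$$(u-a\wedge b)^2+(v-a\vee b)^2\le(u-a)^2+(v-b)^2.$$
Both $a\wedge b$ and $a\vee b$ lie in the cone, so uniqueness of the projection gives $a=a\wedge b$.

For $l\ne k$, membership in $\mathcal M_l$ says that certain pairs of parallel lines in direction $k$ are ordered. Hence $\Pi_k\mathcal M_l\subseteq\mathcal M_l$ for all $k,l$. Projections are contractions, so
$$d_l(\Pi_kg)\le\|\Pi_kg-\Pi_k\Pi_lg\|_2\le d_l(g).$$
Put $r_k=g-\Pi_kg$. The function $d_l^2$ is convex with gradient $2r_l$. Therefore
$$0\ge d_l(g-r_k)^2-d_l(g)^2\ge-2\langle r_l,r_k\rangle.$$

Let $\Phi=(\sum_kd_k^2)^{1/2}$. Wherever $\Phi>0$, its gradient is $\sum_kr_k/\Phi$. This has norm at least one, because the cross terms are nonnegative. For $0<a<1$, a minimizer $g'$ of $\Phi(g')+a\|g'-g\|_2$ must therefore have $\Phi(g')=0$. So $g'\in\mathcal M$ and $a\|g'-g\|_2\le\Phi(g)$. Letting $a\to1$ proves (1).

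Now let $F$ minimize $\mathbb E(f-F)^{q+1}$ over $\mathcal M$, and put $\psi=(f-F)^q$. Optimality on a cone gives $\langle\psi,F\rangle=0$ and $\langle\psi,g\rangle\le0$ for all $g\in\mathcal M$. Hence, for every $b\ge0$, the projection of $\psi+bF$ onto $\mathcal M$ is $bF$.

For large $b$, the map $(x,y)\mapsto(x-y)^q+by$ is non-decreasing in both arguments on a box containing all values of the $f_k$ and $F$. Then $(f_k-F)^q+bF\in\mathcal M_k$. Applying (1) to $\psi+bF$ yields
$$\mathbb E(f-F)^{2q}\le\sum_k\mathbb E\big((f-F)^q-(f_k-F)^q\big)^2\le q^2\,\mathbb E\big[S^2(|f-F|+S)^{2q-2}\big].$$
With $x=\|f-F\|_{2q}$ and $s=\|S\|_{2q}$, Hölder's inequality gives $x^q\le qs(x+s)^{q-1}$. If $x>qs$, this implies $x\le qs(1+1/q)^{q-1}\le eqs$. ∎

The next lemma is a classical rearrangement inequality (Cambanis et al., 1976), applied one coordinate at a time.

**Lemma 3.** *Let $F,F'$ be bounded measurable functions on $[0,\infty)^K$, non-increasing in each coordinate. Let the pairs $(s_k,\tilde s_k)$ be independent, with $\tilde s_k$ distributed as $s_k/c$. Then for every real $x$,*
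$$\mathbb E\big(F'(s/c)-F(s)-x\big)_+\le\mathbb E\big(F'(\tilde s)-F(s)-x\big)_+.$$

**Proof.** Replace $\tilde s_k$ by $s_k/c$ for $k=1,\dots,K$ in turn, each time conditioning on the other pairs. Let $V=F(s)+x$, and let $V'$ be the value of $F'$. Then
$$\mathbb E(V'-V)_+=\int\Pr(V\le y<V')\,dy\ \ge\int\big(\Pr(V\le y)-\Pr(V'\le y)\big)_+dy.$$
The replacement leaves the right side unchanged. After it, both events on the right are upper half-lines in $s_k$. They are nested, so equality holds. ∎

We now realize all texts on one probability space. For each topic $k$, let $\xi_k$ be a unit-rate Poisson process on $[0,\infty)$ whose points carry independent words from $\beta_k$. These *streams* are independent of each other and of the layers. For $s\in[0,\infty)^K$, let $W(s)$ be the bag obtained by pooling the words of $\xi_k$ in $[0,s_k]$ over all $k$. Then
$$\Pr(W(s)\ne W(s'))\le|s-s'|.\tag{2}$$

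The first $n$ arrivals of $t\mapsto W(tG)$ give the document and its times. Until the proof of Theorem 9, we do not rescale the times. Define
$$h_i(j)=\iota(Z_i;Y_j\mid X_{i-1}),\qquad h_i[t]=\iota(Z_i;W(tG)\mid X_{i-1}).$$
The bag $W(tG)$ is sufficient for the timed words up to $t$. In particular, $h_i(j)=h_i[t_j]$ when $t_j<T_n$. Also $h_i(0)=0$.

**Lemma 4.** *If $i<m$ and $t\le N$, then $\Pr(|h_i[t]|>H)\le5\delta$. If $i\le m$ and $tc^{i-1}\le t_1$, then $\Pr(h_i[t]>2\log(1/\delta))\le3\delta$.*

**Proof.** Let $O_k$ count the points of $\xi_k$ in $(tX_{i-1,k},tX_{i,k}]$. Given $Z_i$, the vector $O$ is independent of the other layers. So $(X_{i-1},W(tG))$ is a degradation of $O$. Also $\mathbb E|O|\le tc^{i-1}A$.

For $i<m$, the support size of $O$ is at most a $\mathrm{Poisson}(A\tau)$ variable. It exceeds $b=2A\tau+\log(1/\delta)$ with probability at most $\delta$. Some entry exceeds $N^8$ with probability at most $\delta$. Outside these events, $O$ takes at most $(1+KN^8)^b$ values. Since $A\tau=O(L/m)$, parts 1 and 2 of Lemma 1 give the first claim.

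Under the second hypothesis, $\Pr(O\ne0)\le At_1\le\delta$. Apply the same argument with $Q=1$. ∎

**Lemma 5 (Information is almost monotone).** *Let $i<m$ and $0<t\le N$. There is a function $F(s,\xi)\in[-H,H]$, non-increasing in each $s_k$, such that*
$$\Pr\big(|h_i[t]-F(tG,\xi)|>D\big)\le7\delta.$$

**Proof.** *Step 1: a finite model.* Let
$$\omega=(\omega^{(1)},\omega^{(2)},\omega^{(3)})=(tX_{i-1},tX_i,tG).$$
This is a $K\times3$ array with independent rows. Writing $W=W(tG)$, we have
$$h_i[t]=\log\frac{\Pr(W\mid\omega^{(1)},\omega^{(2)})}{\Pr(W\mid\omega^{(1)})}.$$

Put $\gamma=N^{-12}$. Let $[x]$ be $\min(x,1/\gamma)$ rounded down to a multiple of $\gamma$. Let $\Sigma$ be the set of non-decreasing triples of such numbers, with the third entry as height. Then $|\Sigma|\le\gamma^{-7}$.

Form $\sigma\in\Sigma^K$ by rounding $\omega$ and then replacing each row, independently with probability $\gamma/K$, by a uniform element of $\Sigma$. The rows remain independent, and each takes every value with probability at least $\gamma^8/K$. Define
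$$\bar W=W(\sigma^{(3)}),\qquad f(\sigma,\xi)=\log\frac{\Pr(\bar W\mid\sigma^{(1)},\sigma^{(2)})}{\Pr(\bar W\mid\sigma^{(1)})}.$$

For $0<x\le1$,
$$\Pr(G_k\ge x)\le2\alpha_k\big(1+\log(1/x)\big).\tag{3}$$
This is trivial for $\alpha_k>1$. For $\alpha_k\le1$, it holds because the density of $G_k$ at $y$ is at most $2\alpha_ky^{\alpha_k-1}e^{-y}$.

Integrating (3) gives $\sum_k\mathbb E\min(\gamma,tG_k)=O(\gamma L)$. Some entry of $\omega$ exceeds $1/\gamma$ with probability at most $tA\gamma$, and some row is replaced with probability at most $\gamma$. Thus each column satisfies
$$\mathbb E\min\big(1,|\omega^{(a)}-\sigma^{(a)}|\big)\le N^{-8}.\tag{4}$$

Let $Q_x$ be the law of $W(x+tc^{i-1}\Gamma)$. Given $(\omega^{(1)},\sigma^{(1)})$, the bag $W$ has law $Q_{\omega^{(1)}}$. By (2), (4) and convexity of TV, consecutive members of the list
$$Q_{\omega^{(1)}},\qquad Q_{\sigma^{(1)}},\qquad\mathcal L(W\mid\sigma^{(1)}),\qquad\mathcal L(\bar W\mid\sigma^{(1)})$$
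are within expected distance $N^{-8}$. Also $\Pr(W\ne\bar W)\le N^{-8}$.

By part 3 of Lemma 1, the denominators in $h_i[t]$ and $f$ agree within a factor $e$, except with probability $10N^{-8}$. The numerators are handled identically, conditioning on two columns and replacing $c^{i-1}$ by $c^i$. Hence, except with probability $\delta$,
$$|h_i[t]-f|\le2\quad\text{and}\quad\sigma^{(3)}=[tG].\tag{5}$$

*Step 2: raising one row cannot increase $f$ much.* Fix $k$ and $s\in\Sigma$. Let $g_s$ be defined like $f(\sigma^{k\to s},\xi)$, but with both probabilities also conditioned on row $k$ being $s$.

Consider the ratio of either original probability to its newly conditioned version. It is at least $\Pr(\text{row }k=s)\ge\gamma^8/K$. Given that row $k$ is $s$, its mean is at most one. So for $u\ge96\lambda$,
$$\Pr\big(|f(\sigma^{k\to s},\xi)-g_s|>2u\big)\le2e^{-u}.$$

Suppose $s$ is at least as high as $s'$. The bag for $\sigma^{k\to s}$ is the bag for $\sigma^{k\to s'}$ together with independent words from a fixed interval of $\xi_k$. It is therefore a degradation, as an observation of the other rows. Lemma 1 gives $\Pr(g_s>g_{s'}+u)\le e^{-u}$.

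Let $M$ be the maximum of $f(\sigma^{k\to s},\xi)-f(\sigma^{k\to s'},\xi)$ over all $k$ and all such pairs. A union bound gives $\Pr(M>5u)\le5K|\Sigma|^2e^{-u}$ for $u\ge96\lambda$. Hence $\|M\|_p=O(\lambda+p)$.

*Step 3: the monotone approximation.* Define
$$f_k(\sigma,\xi)=\min\{f(\sigma^{k\to s'},\xi):\ s'\text{ is no higher than row }k\text{ of }\sigma\}.$$
This function is $k$-monotone, and $0\le f-f_k\le M$. If row $k$ has height zero, then $f_k=f$, because $(0,0,0)$ is the only such triple.

Let $J$ count the rows of positive height. It is a sum of independent indicators, with mean $O(L)$ by (3). So $\|J\|_p=O(L+p)$.

Take $q$ to be the least odd integer that is at least $\log(1/\delta)$. Then $q=O(\log N)$, and
$$\|S\|_{2q}\le\|M\|_{4q}\,\|J\|_{2q}^{1/2}=O(\lambda\sqrt L).$$
Apply Lemma 2 for each fixed $\xi$. The choice of $F$ is measurable, since $f$ depends on $\xi$ only through finitely many bags. Averaging over $\xi$ gives $\|f-F\|_{2q}=O(q\lambda\sqrt L)$. By Markov's inequality, $|f-F|\le D-2$ except with probability $e^{-2q}\le\delta$.

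The function $F$ depends on $\sigma$ only through the heights. Extend it to all $s$ by evaluating it at $[s]$, and clip it to $[-H,H]$. Both operations preserve monotonicity. Now use (5) and Lemma 4. ∎

**Lemma 6 (Comparison of layers).** *For $i\le m-2$ and $0<t\le cN$,*
$$\Pr\big(h_{i+1}[t/c]>h_i[t]+6D\big)\le44L\delta.$$

**Proof.** Let $F$ and $F'$ be the functions that Lemma 5 provides for $h_i[t]$ and $h_{i+1}[t/c]$.

We first compare them under an auxiliary coupling. Draw a fresh jump vector $Z_0$ and put it on top of the layers:
$$\tilde X_i=Z_0+cX_{i-1},\qquad\tilde X_{i+1}=Z_0+cX_i,\qquad\tilde G=Z_0+cG.$$
This triple has the law of $(X_i,X_{i+1},G)$. Put
$$s=tG,\qquad\tilde s=(t/c)\tilde G=s+(t/c)Z_0,\qquad\tilde h=\iota(Z_i;W(\tilde s)\mid\tilde X_i).$$
Then $(\tilde h,\tilde s,\xi)$ has the same law as $(h_{i+1}[t/c],s/c,\xi)$. So $\tilde h$ is within $D$ of $F'(\tilde s,\xi)$, except with probability $7\delta$.

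The pair $(\tilde X_i,W(\tilde s))$ is a degradation of $(X_{i-1},W(s))$: draw $Z_0$ and add the independent words that it generates. Both $X_{i-1}$ and $\tilde X_i$ are independent of $Z_i$. Lemma 1 therefore gives $\tilde h\le h_i[t]+D$, except with probability $\delta$.

Thus $F'(\tilde s,\xi)\le F(s,\xi)+3D$, except with probability $15\delta$. Both functions are bounded by $H$, so
$$\mathbb E\big(F'(\tilde s,\xi)-F(s,\xi)-3D\big)_+\le30H\delta.$$

The pairs $(s_k,\tilde s_k)$ are independent of each other and of $\xi$. Lemma 3, applied for each $\xi$, gives the same bound with $s/c$ in place of $\tilde s$. Hence $F'(s/c,\xi)\le F(s,\xi)+4D$, except with probability $30H\delta/D\le30L\delta$. Two more uses of Lemma 5 finish the proof. ∎

Let $\mathcal G$ be the event that $T_n\le N$, that $h_1(m)\le H+\Delta$, and that
$$h_{i+1}(j')\le h_i(j)+\Delta\quad\text{for all }1\le i<m,\ \ 0\le j\le m,\ \ 0\le j'\le\min(j+1,m).\tag{6}$$

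**Lemma 7.** $\Pr(\mathcal G^c)\le\varepsilon/4$.

**Proof.** Since $A\ge1$, we have $\Pr(|G|<x)\le x$. The variable $|G|T_n$ has mean $n$ and is independent of $|G|$. Hence $\Pr(T_n>N)\le n/N$.

Except with probability $O(m^3L\delta)$, all of the following hold.

- **(a)** $h_{i+1}[t_{l+1}]\le h_i[t_l]+6D$ for $1\le i<m$ and $0\le l<m$. This is Lemma 6 unless $l=0$ or $i=m-1$. In those cases $t_{l+1}c^i\le t_1$, so Lemma 4 bounds the left side above and Lemma 1 bounds the right side below.
- **(b)** $h_i(j')\le h_i(j)+D$ and $h_i(j')\le h_i[t_j]+D$ for all $i$ and all $j'\le j$. This is Lemma 1.
- **(c)** $h_1[t_m]\le H$. This is Lemma 4.

Assume these and $T_n\le N$. Then (b) and (c) give $h_1(m)\le H+D$.

For (6), let $l$ be the largest index with $l\le j$ and $t_l<T_n$. Then $l<m$ and $h_i[t_l]=h_i(l)$. Put $j''=\min(j',l+1)$. If $l=j$, then $j''=j'$. If $l<j$, the whole document has arrived by time $t_{l+1}$. In both cases $h_{i+1}(j')=h_{i+1}(j'')$, and so
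$$h_{i+1}(j')\le h_{i+1}[t_{l+1}]+D\le h_i(l)+7D\le h_i(j)+8D.$$
The total failure probability is at most $\varepsilon/4$ when $C_0$ is large. ∎

### 3.3 Accuracy analysis

We now turn (6) into a guarantee for RBS. Let $p_{i,j}$ be the mean of $\Lambda_j$ when the data and the true layers $Z_{\le i}$ are held fixed and the other layers are redrawn from the prior. By Bayes' rule,
$$e^{h_i(j)}=p_{i,j}/p_{i-1,j}.$$

In each round of a call with budget $B$, the children's budgets sum to at most $B+2RB\le3RB$. So budgets at depth $i$ are at most $B_0(3R)^i$. Let $\nu=O(H+m\Delta)$ be the number of powers of two up to $B_0(3R)^m$. Put
$$\eta=e^{-\Delta},\qquad e_i=(3m\nu)^{m-i}\eta.$$
With the convention $h_{m+1}=-\infty$, define
$$\mathcal E(i,j,B)=\mathcal G\cap\{B\ge e^{2\Delta+h_{i+1}(j)}\},\qquad\kappa(i,j,B)=\Pr\big(\mathcal E(i,j,B)\mid Z_{\le i},Y_j\big).$$

The next lemma says that a call recovers the posterior mass for which its budget is sufficient.

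**Lemma 8.** *Let $0\le i\le m$ and $1\le j\le m$, and let $B\le B_0(3R)^i$ be a fixed power of two. The weight $v$ returned by $\mathrm{Score}(i,j,X_i,B)$ satisfies*
$$\mathbb E\big(\kappa(i,j,B)-v/p_{i,j}\big)_+\le e_i,\tag{7}$$
$$\Pr\big(\mathcal E(i,j,B),\ v<\eta p_{i,j}\big)\le\eta+e_i.\tag{8}$$

**Proof.** Write $\mathcal E$ and $\kappa$ for short. Given $(Z_{\le i},Y_j)$, the weight $v$ is independent of $\mathcal E$. Also $\kappa\,\mathbf 1\{v<\eta p_{i,j}\}\le\eta+(\kappa-v/p_{i,j})_+$. So (7) implies (8).

We prove (7) by downward induction on $i$. For $i=m$, we have $v=p_{m,j}$. Now let $i<m$.

*Step 1: reduction to the true child.* Condition on $(Z_{\le i},Y_j)$. Let $p(\zeta)$ be the value of $p_{i+1,j}$ when $Z_{i+1}=\zeta$. Then $\rho=p/p_{i,j}$ is the posterior density of that layer. Put
$$a(\zeta)=\Pr(\mathcal E\mid Z_{\le i},Z_{i+1}=\zeta,Y_j).$$
Under the prior, $\rho a$ has mean $\kappa$. By the definition of $\mathcal E$, it is at most $\eta^2B$. Its average $\bar\kappa$ over $\zeta^1,\dots,\zeta^B$ thus has variance at most $\eta^2$. Moreover,
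$$\Big(\kappa-\frac v{p_{i,j}}\Big)_+\le|\kappa-\bar\kappa|+\frac1B\sum_r\rho(\zeta^r)\Big(a(\zeta^r)-\frac{v^r_j}{p(\zeta^r)}\Big)_+.$$

The children are exchangeable. Weighting by $\rho(\zeta^1)$ gives the first child the conditional law of the true layer. So the left side of (7) is at most
$$\eta+\mathbb E^*\big(a(Z_{i+1})-v^1_j/p_{i+1,j}\big)_+,\tag{9}$$
where $*$ denotes the run in which $\zeta^1$ is the true $Z_{i+1}$.

In this run, generate the first child's calls in advance, independently for every round and every possible budget. Round $l$ then uses the call with budget $b_l^1$. This lets us apply the induction hypothesis to the random budget at the cost of a factor $\nu$.

*Step 2: the true child keeps a sufficient budget.* Put $\mathcal E_l=\mathcal E(i+1,l,b^1_l)$. On $\mathcal G$ we have $h_{i+2}(1)\le\Delta$, and $b_1^1\ge R$ always. So $\mathcal E\subseteq\mathcal E_1$.

Let $l<j$. Suppose that $\mathcal E$ holds and that
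$$v^1_l\ge\eta\,p_{i+1,l},\qquad\frac1B\sum_{r\ge2}v^r_l\le p_{i,l}/\eta.\tag{10}$$
Then $\bar v_l\le v^1_l/B+p_{i,l}/\eta$, and therefore
$$\frac{v^1_l}{\bar v_l}\ge\frac12\min\big(B,\ \eta^2e^{h_{i+1}(l)}\big)\ge\frac12e^{h_{i+2}(l+1)-3\Delta}.$$
The last step uses $B\ge e^{h_{i+1}(j)}$ and applies (6) twice. By the choice of $R$, the event $\mathcal E_{l+1}$ holds.

By (8), the probability that $\mathcal E_l$ holds but the first inequality in (10) fails is at most $\nu(\eta+e_{i+1})$. Given the truth and the data, each $v_l^r$ with $r\ge2$ has mean $p_{i,l}$. This is identity (11) below, whose proof does not use the present lemma. So the second inequality fails with probability at most $\eta$. Summing over rounds gives
$${\Pr}^*(\mathcal E\setminus\mathcal E_j)\le(m-1)\big(\nu(\eta+e_{i+1})+\eta\big).$$

*Step 3: the last round.* The budget $b_j^1$ depends only on $(Z_{\le i+1},Y_j)$ and the algorithm's own randomness. Hence
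$$\mathbb E^*\big(a(Z_{i+1})-\kappa(i+1,j,b^1_j)\big)_+\le{\Pr}^*(\mathcal E\setminus\mathcal E_j).$$
By induction,
$$\mathbb E^*\big(\kappa(i+1,j,b^1_j)-v^1_j/p_{i+1,j}\big)_+\le\nu e_{i+1}.$$
Thus (9) is at most $m\nu(e_{i+1}+2\eta)\le e_i$. ∎

**Theorem 9 (Guarantee).** *Consider any topics, any Dirichlet parameters with $A\ge1$, any length $n\ge1$ and any $\varepsilon\in(0,1/2)$. Algorithm 1 has the following properties.*

1. *For every document with $\Pr(d)>0$, its expected running time is $(KN)^{O(L^{3/4}\log(L/\varepsilon))}$, and $\mathbb E\hat P=\Pr(d)$.*
2. *If $d$ is drawn from the model, then*
$$\mathbb E\,\mathrm{TV}\big(\mathcal L(\hat\theta,\hat z\mid d),\ \mathcal L(\theta,z\mid d)\big)\le\varepsilon,\qquad\mathbb E\,\Big|\frac{\hat P}{\Pr(d)}-1\Big|\le2\varepsilon.$$

**Proof.** A call has at most $m$ rounds, each distributing a budget of at most $3RB$. By induction, a call at depth $i$ generates at most $B(4mR)^{m-i}$ calls. The expected work per call is polynomial in $KN$, once each child is charged for its own creation. Since
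$$\log\big(B_0(4mR)^m\big)=O(H+m\Delta)=O\big(\lambda L^{3/4}\log(L/\varepsilon)\big),$$
the time bound follows.

Fix the data. For every budget and every bounded $\phi$, the output of $\mathrm{Score}(i,j,x,B)$ satisfies
$$\mathbb E[v\,\phi(g)]=\mathbb E_{\rm prior}[\Lambda_j(G)\phi(G)\mid X_i=x].\tag{11}$$
This is clear for $i=m$. For $i<m$, averaging over the final choice of $r$ gives $B^{-1}\sum_rv_j^r\phi(g_j^r)$. Condition on the children and their last budgets, and apply (11) at depth $i+1$. The result does not depend on the budgets. Averaging over the children proves (11).

After step 1 of the algorithm, $\bar t_m=T_n$, so
$$\Lambda_m(g)=e^{-T_n|g|}\,|g|^n\Pr(d\mid\theta=g/|g|).$$
Integrating out $|G|$ in (11) gives $\hat P/\Pr(d)=v/p_{0,m}$ and
$$\mathbb E\big[\hat P\,\phi(\hat\theta)\mid d\big]=\Pr(d)\,\mathbb E[\phi(\theta)\mid d].\tag{12}$$
Taking $\phi=1$ completes part 1.

For part 2, put $U=\hat P/\Pr(d)$. By the choice of $B_0$, we have $\mathcal E(0,m,B_0)=\mathcal G$. The times are rescaled only outside $\mathcal G$. Lemmas 7 and 8 give
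$$\mathbb E(1-U)_+\le2\Pr(\mathcal G^c)+(3m\nu)^me^{-\Delta}.$$
Here $m\log(3m\nu)=O(L^{1/4}\log(L\lambda))$, while $\Delta\ge\lambda\sqrt L\log(1/\delta)$. For large $C_0$, the last term is at most $\delta$, so $\mathbb E(1-U)_+\le\varepsilon$. Since $\mathbb EU=1$, we get $\mathbb E|U-1|\le2\varepsilon$.

Finally, for any measurable set $I$, identity (12) gives
$$\Pr(\hat\theta\in I\mid d)-\Pr(\theta\in I\mid d)=\mathbb E\big[(1-U)\mathbf 1\{\hat\theta\in I\}\mid d\big]\le\mathbb E[(1-U)_+\mid d].$$
This bounds the TV error for $\hat\theta$. The assignments $\hat z$ are drawn from their exact conditional law, which adds no error. ∎

### 3.4 Comparison with existing inference methods

**Table 1.** Guarantees for one document. A dash means that we know of no general bound on the posterior error.

| Method | Topics | Prior | Documents | Guarantee | Time |
|---|---|---|---|---|---|
| VB, CVB0, CGS, OPE | any | any | any | – | polynomial per iteration |
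| TLI | well-conditioned | sparse $\theta$ | long enough | point estimate | polynomial |
| Log-concave sampling | any | $\alpha>1$ | any | TV | polynomial |
| Maennel (2020) | any | any | any | exact means and $\Pr(d)$ | $O(3^n+K2^n)$ |
| Exhaustive search | any | $A\ge1$ | from the model | TV and $\Pr(d)$ | $(KN)^{O(L)}$ |
| RBS | any | $A\ge1$ | from the model | TV and $\Pr(d)$ | $(KN)^{O(L^{3/4}\log(L/\varepsilon))}$ |

- The bound for RBS does not deteriorate as individual $\alpha_k$ tend to zero.
- Averaging repeated samples approximates the posterior mean of any bounded function.
- The predictive probability of held-out words is a ratio of two marginal likelihoods. Two runs estimate it within a factor $1\pm O(\sqrt\varepsilon)$, with probability $1-O(\sqrt\varepsilon)$.

The assumption that the document comes from the model cannot be dropped. The following routine variant of the reductions of Sontag and Roy (2011) shows this.

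**Proposition 10.** *Assume the randomized exponential time hypothesis. There is $\alpha^*>0$ such that, for symmetric priors with $1/K\le\alpha\le\alpha^*$, sampling the posterior within TV distance $1/4$ for all topic matrices and all documents of length $O(K)$ requires time $2^{K^{1-o(1)}}$.*

**Proof.** Under the hypothesis, there are constants $b$ and $a>0$ with the following property. Approximating the minimum vertex cover of a $K$-vertex graph of maximum degree $b$ within $aK$ requires time $2^{K^{1-o(1)}}$. This combines sparsification (Impagliazzo et al., 2001), the quasi-linear PCP theorem (Dinur, 2007), and the linear-size reductions of Papadimitriou and Yannakakis (1991).

Make each vertex a topic that gives probability $1/b$ to each incident edge and its remaining mass to a spare word. Let the document list every edge once. A possible assignment $z$ sends each edge to an endpoint, so its image is a vertex cover.

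The posterior weight of $z$ is proportional to $\prod_k\alpha(\alpha+1)\cdots(\alpha+n_k-1)$, where $n_k$ counts the edges sent to $k$. For an image of size $s$, this lies between $\alpha^s$ and $\alpha^s(b!)^K$. There are at most $2^{bK}$ assignments, and one of them has a minimum cover as its image. So the image exceeds the minimum size by $aK$ with probability at most $(2^bb!\,\alpha^a)^K$. This tends to zero when $\alpha^*$ is small. ∎

### 3.5 Extension to Dirichlet process mixtures

The exponent in Theorem 9 does not depend on $K$, so the theorem also applies to models with infinitely many components. Consider a Dirichlet process mixture with concentration $A\ge1$, base measure $G_0$, and component distributions $\mu_\varphi$ on a countable set.

**Corollary 11.** *Suppose the parameter space is divided into $K$ cells of known positive mass, and let $k(\varphi)$ be the cell of $\varphi$. Suppose we are given distributions $\beta_k$ with*
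$$\mathbb E_{\varphi\sim G_0}\mathrm{TV}(\mu_\varphi,\beta_{k(\varphi)})\le\varepsilon/n.$$
*Then the posterior clustering of $n$ observations from the model can be sampled, with expected TV error at most $3\varepsilon$, in the time of Theorem 9.*

**Proof.** Replace each $\mu_\varphi$ by $\beta_{k(\varphi)}$. This changes the joint law of the clustering and the data by at most $\varepsilon$. The cell labels and data now follow LDA with $\alpha_k=A\,G_0(\text{cell }k)$. Given the labels, the clustering consists of independent Chinese restaurant processes with parameters $\alpha_k$, one per cell, and is independent of the data.

Run RBS and then sample these processes. The joint law of the output and the data incurs error $\varepsilon$ from changing the data law, $\varepsilon$ from RBS, and $\varepsilon$ from changing the model back. ∎

For a $p$-parameter family with $\log K=O(p\log N)$, the time is $\exp(pA^{3/4}\,\mathrm{polylog}\,N)$. No separation between components is needed.

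## 4. Conclusion

We have shown that full posterior inference in sparse LDA is subexponential in the mass of the prior, for every topic matrix, when the document comes from the model. The Dirichlet prior spreads a text over many scales, and no choice of topics can make later scales much more informative than earlier ones. RBS turns this fact into a search that pays in full for only one layer.

The result concerns complexity. RBS is not a polynomial-time algorithm, and its constants make it impractical as stated. We do not know whether the exponent $3/4$ is optimal. It balances the size $L/m$ of one layer against $m$ fluctuations of order $\sqrt L$, so any polynomial improvement in Lemma 6 would lower it.

## References

S. Arora, R. Ge, F. Koehler, T. Ma, and A. Moitra. Provable algorithms for inference in topic models. *ICML*, 2016.

A. Asuncion, M. Welling, P. Smyth, and Y. W. Teh. On smoothing and inference for topic models. *UAI*, 2009.

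D. M. Blei, A. Y. Ng, and M. I. Jordan. Latent Dirichlet allocation. *JMLR*, 3, 2003.

S. Cambanis, G. Simons, and W. Stout. Inequalities for $Ek(X,Y)$ when the marginals are fixed. *Z. Wahrsch. Verw. Gebiete*, 36, 1976.

G. Chandrasekaran, R. Meka, and K. Stavropoulos. Sparse linear regression is easy on random supports. arXiv:2511.06211, 2025.

S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.*, 28, 2018.

N. Chopin, P. E. Jacob, and O. Papaspiliopoulos. SMC²: an efficient algorithm for sequential analysis of state space models. *JRSS B*, 75, 2013.

I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 54, 2007.

R. M. Fano. A heuristic discussion of probabilistic decoding. *IEEE Trans. Inf. Theory*, 9, 1963.

Y. Fei and R. Ferreira Pinto Jr. On the spectral expansion of monotone subsets of the hypercube. arXiv:2505.02685, 2025.

R. Ferreira Pinto Jr. Directed isoperimetry and monotonicity testing: a dynamical approach. arXiv:2404.17882, 2024.

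T. L. Griffiths and M. Steyvers. Finding scientific topics. *PNAS*, 101, 2004.

B. Hosseini. Two Metropolis–Hastings algorithms for posterior measures with non-Gaussian priors in infinite dimensions. arXiv:1804.07833, 2018.

R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *JCSS*, 63, 2001.

A. Joseph and A. R. Barron. Fast sparse superposition codes have near exponential error probability for $R<C$. *IEEE Trans. Inf. Theory*, 60, 2014.

S. Kumar, P. Sarkar, K. Tian, and Y. Zhu. Posterior sampling in Gaussian mixture models beyond the clusterability threshold. arXiv:2612.29319, 2026.

A. J. Lawrance. The innovation distribution of a gamma distributed autoregressive process. *Scand. J. Statist.*, 9, 1982.

H. Maennel. Exact marginal inference in Latent Dirichlet Allocation. arXiv:2004.00115, 2020.

C. A. Naesseth, F. Lindsten, and T. B. Schön. Nested sequential Monte Carlo methods. *ICML*, 2015.

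C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *JCSS*, 43, 1991.

J. K. Pritchard, M. Stephens, and P. Donnelly. Inference of population structure using multilocus genotype data. *Genetics*, 155, 2000.

D. Sontag and D. M. Roy. Complexity of inference in Latent Dirichlet Allocation. *NIPS*, 2011.

K. Than and T. Doan. Guaranteed inference in topic models. arXiv:1512.03308, 2015.
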